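\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bY}{\mathbf{Y}}

\title{EF1 and Pareto Optimality Are Compatible\\ under Leontief Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy-freeness up to one item (EF1) and Pareto optimality (PO) are compatible for additive valuations, but not for all submodular ones. We show that they are compatible for perfect complements. For Leontief utilities $\min_j x_j/d_{ij}$ over indivisible copies of $m$ goods, a complete EF1 and PO allocation exists for any number of agents, and for rational demands it can be computed in polynomial time. This remains true when the number of usable copies of each good is an agent-specific matroid rank. Earlier guarantees round utilities down to whole tasks and remove envy by deleting a whole task, which may consist of many copies.

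For identical copies, we also study generalized Leontief utilities, where the required proportions vary with the utility level. Some PO allocation gives every agent its maximin share and is envy-free up to $m$ copies. It can be chosen EF1 if $m\le2$ or the utilities are tie-free, as they are for generic Leontief demands. Finally, if copies have different sizes on which all agents agree, then PO is compatible with envy-freeness up to $m$ copies under Leontief utilities.
\end{abstract}

\section{Introduction}

Suppose that several teams share a cluster whose cores and GPUs can only be handed out whole. Each team uses the resources in its own fixed proportions, and its throughput is set by the resource that runs out first. We would like a division that cannot be improved for one team without harming another, and in which any envy disappears once a \emph{single} core or GPU is ignored. The two standard rules do not provide one.

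\begin{example}\label{ex:intro}
There are $21$ cores and $7$ GPUs, and one unit of throughput needs the following.
\begin{center}\small
\begin{tabular}{lcc}
\toprule
 & cores & GPUs\\
\midrule
Team $A$ & $9$ & $1$\\
Team $B$ & $4$ & $1$\\
Team $C$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The next bundle of a team is the smallest one that raises its throughput. Among the teams whose next bundle fits, repeatedly serve one whose next bundle has the least dominant share (its largest fraction of a resource). At share $3/7$ the teams hold $(9,1)$, $(9,3)$ and $(0,3)$. From then on only $B$ can grow, and it reaches $(12,3)$. This outcome is also the unique maximizer of Nash welfare, the product of the utilities.\footnote{If $C$ has at most two GPUs, the product is at most $2\cdot10\cdot11/36<9$. Otherwise, a positive product requires $A$ and $B$ to hold $(1,3)$, $(2,2)$, $(3,1)$, $(1,2)$, $(2,1)$ or $(1,1)$ GPUs. The best products in these cases are $9$, $26/3$, $17/3$, $8$, $68/9$ and $5$.} Team $A$ has throughput $1$, but would get at least $11/9$ from the bundle of $B$ with any one item removed.
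\end{example}

The two properties we asked for are Pareto optimality (PO) and envy-freeness up to one item (EF1)~\cite{LMMS,Budish}. Determining when they are compatible is a central question of discrete fair division. They are compatible for additive valuations~\cite{CKM} and for matroid rank valuations~\cite{BEF,BCIZ}, but not for all submodular valuations~\cite{MS}. Both positive results concern substitutes.

Leontief preferences are the basic model of complements. Parkes, Procaccia and Shah~\cite{PPS} studied them with indivisible \emph{tasks}, and Inamdar, Jain and Pandey~\cite{IJP} recently studied complete allocations of indivisible goods with integer demands. Both papers obtain PO together with a notion that they call EF1, which allows a whole task to be deleted from the envied bundle. For team $A$, a task has ten items. Moreover, envy and efficiency are both measured after rounding utilities down to whole tasks. Making the tasks very small does not help, because the algorithm then hands out fractions of items. We settle the question for the standard notion of EF1 and unrounded Leontief utilities.

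\paragraph{Our Contribution.}
All allocations below are complete, and the number $n$ of agents is arbitrary.
\begin{itemize}[leftmargin=*]
\item \textbf{EF1 and PO.} Under Leontief utilities, an EF1 and PO allocation always exists, and for rational demands it can be computed in polynomial time (Thm.~\ref{thm:main}). Every agent may count the usable copies of each good by its own matroid. The theorem therefore combines substitution within goods with complementarity across goods, and the known result for matroid rank valuations is the case of one good. Our rule reverses the comparison made by dominant shares: it ranks bundles by their \emph{smallest} coordinates first, without normalizing by supply.

\item \textbf{Indivisible tasks with fractional demands.} If utilities count whole tasks, the same rule gives a PO allocation in which any envy of agent $i$ is removed by deleting $\lceil d_{ij}\rceil+1$ copies of one good $j$. If each demand of $i$ is an integer or at most $1$, then $\lceil d_{ij}\rceil$ copies suffice (Thm.~\ref{thm:tasks}). For identical copies and integer demands, this is the guarantee of~\cite{IJP}, in polynomial rather than pseudo-polynomial time.

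\item \textbf{Maximin shares and nonlinear proportions.} For identical copies of $m$ goods and generalized Leontief utilities, some PO allocation gives every agent its maximin share and is envy-free up to $m$ copies. It can be chosen EF1 if $m\le2$ or the utilities are tie-free, which includes generic Leontief demands (Thm.~\ref{thm:mms}).

\item \textbf{Copies of different sizes.} If copies have sizes that are common to all agents, then under Leontief utilities some PO allocation is envy-free up to $m$ copies, again with agent-specific matroids (Thm.~\ref{thm:sizes}). This is an existence result.
\end{itemize}

\paragraph{Related Work.}
For divisible goods, Dominant Resource Fairness~\cite{DRF} is envy-free and PO. Li and Xue~\cite{LX} obtain both properties for generalized Leontief preferences. Yin et al.~\cite{YWZK} let each agent accept only some variants of a resource, which is a special case of our matroids. They treat indivisibility by rounding down, so their envy bound grows with the number of resource types, and their efficiency guarantee concerns the fractional allocation. Br\^anzei et al.~\cite{BHM} study equilibria for unrounded Leontief utilities with one copy of each good, where EF1 holds trivially.

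Beyond additive and matroid rank valuations, EF1 and PO are compatible for identical submodular valuations~\cite{CN} and under the common-envelope condition of Mackenzie and Suzuki~\cite{MS}. Both proofs use leximin allocations, as did Plaut and Roughgarden~\cite{PR}, and our Section~\ref{sec:sizes} follows this approach.

The scheme of Section~\ref{sec:main}, which raises an agent if possible and otherwise retires it, is that of \textsc{SequentialMinMax}~\cite{PPS} and Yankee Swap~\cite{VZ}. What is new is the priority order and its analysis. Section~\ref{sec:mms} uses a bottleneck condition in the tradition of max-min fair flow control~\cite{BG} and of Dolev et al.~\cite{DFHKL}. Rounding a fractional fixed point is familiar from market design~\cite{Budish,NV}, where it usually perturbs the supplies. Our rounding respects them.

\section{Preliminaries}

\paragraph{Problem Instance.}
There are agents $N=[n]$ and goods $[m]$. Good $j$ is a set $G_j$ of $q_j\ge1$ \emph{copies}, and these sets are disjoint. A \emph{bundle} $X$ is a set of copies, and $X^j=X\cap G_j$. A \emph{partial allocation} gives disjoint bundles to the agents. It is \emph{complete} if it uses every copy.

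Agent $i$ has demands $d_{ij}\ge0$, with $S_i=\{j:d_{ij}>0\}\ne\emptyset$. It also has a matroid on each $G_j$, with rank function $r_{ij}$. Thus $r_{ij}(X^j)$ is the number of copies in $X^j$ that $i$ can use together. For instance, a team may accept only certain GPU models, and at most two GPUs per rack. The copies are \emph{identical} if $r_{ij}(X^j)=|X^j|$ always holds, and then we identify bundles with vectors in $\mathbb{Z}_{\ge0}^m$. In statements about polynomial time, either the copies are identical and $\bq=(q_1,\dots,q_m)$ is given in binary, or the copies are listed and the ranks are given by oracles.

\paragraph{Leontief Utility.}
The \emph{Leontief utility} and the \emph{task utility} of agent $i$ are, respectively,
\[
u_i(X)=\min_{j\in S_i}\frac{r_{ij}(X^j)}{d_{ij}}
\qquad\text{and}\qquad
u_i(X)=\min_{j\in S_i}\left\lfloor\frac{r_{ij}(X^j)}{d_{ij}}\right\rfloor .
\]
The model of~\cite{IJP} is that of task utilities with identical copies and integer demands.

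\paragraph{Fairness and Efficiency.}
A partial allocation is \emph{Pareto optimal} (PO) if no partial allocation makes some agent better off and none worse off. Let $b_{ij}\ge1$ be integers, for $j\in S_i$. A partial allocation $\bY=(Y_1,\dots,Y_n)$ is \emph{envy-free up to $b$} if for all agents $i,k$ there are a good $j\in S_i$ and a set $R\subseteq Y_k^j$ with
\[
|R|\le b_{ij}\qquad\text{and}\qquad u_i(Y_k\setminus R)\le u_i(Y_i).
\]
If all $b_{ij}$ equal $c$, we say that it is \emph{EF$c$}. For $c=1$ this is the standard notion. For $c>1$ it is stronger than the standard one, since the deleted copies belong to one good.

The envy-graph procedure of Lipton et al.~\cite{LMMS} lets us work with partial allocations. Related completion steps appear in~\cite{IJP,MS}.

\begin{lemma}\label{lem:complete}
Suppose that each $u_i$ is monotone and depends only on the goods in $S_i$. Every partial allocation that is PO and envy-free up to $b$ extends, in polynomial time, to a complete allocation with the same utilities that is envy-free up to $b$.
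\end{lemma}

\begin{proof}
By PO, handing out further copies changes no agent's utility. Every extension is therefore PO. Its envy graph is acyclic, since passing bundles along an envy cycle would be a Pareto improvement.

Choose an agent $k$ whom nobody envies and a good with unallocated copies. Give these copies to $k$ one by one, until none is left or somebody envies $k$. Deleting the last copy ends all envy towards $k$, so the allocation stays envy-free up to $b$. Each such round exhausts a good or creates an envy edge, and edges never disappear. Hence there are at most $m+n^2$ rounds, and each can be carried out by binary search.
\end{proof}

\section{EF1 and Pareto Optimality: Existence and Computation}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
For Leontief utilities with arbitrary matroids, a complete EF1 and PO allocation always exists. For rational demands, it can be computed in polynomial time.
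\end{theorem}

We derive it from a theorem on task utilities. Call agent $i$ \emph{regular} if each of its demands is an integer or is at most $1$. For $j\in S_i$, let
\begin{equation}\label{eq:b}
b_{ij}=\begin{cases}\lceil d_{ij}\rceil&\text{if $i$ is regular,}\\ \lceil d_{ij}\rceil+1&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:tasks}
For task utilities with arbitrary matroids, there is a complete PO allocation that is envy-free up to $b$, with $b$ as in~\eqref{eq:b}. For rational demands, it can be computed in polynomial time.
\end{theorem}

To run $t$ tasks, agent $i$ needs $L_{ij}(t)=\lceil t\,d_{ij}\rceil$ usable copies of good $j$. Let $\bL_i(t)=(L_{i1}(t),\dots,L_{im}(t))$, zeros included. A vector $\by\in\mathbb{Z}_{\ge0}^n$ is \emph{realizable in good $j$} if $G_j$ has disjoint subsets $Z_1,\dots,Z_n$ such that $Z_i$ is independent for $i$ and $|Z_i|=y_i$. A vector $\bt\in\mathbb{Z}_{\ge0}^n$ is \emph{feasible} if $(L_{ij}(t_i))_{i\in N}$ is realizable in $j$ for every good $j$. Equivalently, some partial allocation gives each agent $i$ utility at least $t_i$. Both properties are preserved when entries decrease. We write $\be_i$ for the $i$th unit vector.

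For $\bx,\by\in\mathbb{Z}^m$, write $\bx\prec\by$ if $\bx$ is lexicographically smaller than $\by$ after both are sorted in non-decreasing order. Write $\bx\preceq\by$ if $\by\prec\bx$ fails. Note that $\bx\le\by$ implies $\bx\preceq\by$.

\begin{observation}\label{obs:trunc}
If $\min\{x_a,h\}\le\min\{y_a,h\}$ for some fixed $h$ and every $a\in[m]$, and at least one of these inequalities is strict, then $\bx\prec\by$.
\end{observation}

\begin{proof}
Truncation at $h$ commutes with sorting. The sorted truncation of $\bx$ is coordinatewise at most that of $\by$, and their sums differ. At the first position where they differ, the entry of $\bx$ is smaller, and hence below $h$. So this entry and the earlier entries of both vectors were not truncated.
\end{proof}

\noindent{\bf Algorithm.} Start with $\bt=\mathbf 0$ and all agents active. While there is an active agent, choose an active $i$ for which $\bL_i(t_i+1)$ is smallest under $\preceq$, breaking ties by index. If $\bt+\be_i$ is feasible, increase $t_i$ by one. Otherwise, retire $i$. At the end, let $\bY$ be a partial allocation in which each $Y_i^j$ is independent for $i$ and has exactly $L_{ij}(t_i)$ copies.

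\medskip
There are finitely many feasible vectors, so the algorithm stops. In the next two lemmas, $\bt$ is the final vector.

\begin{lemma}\label{lem:po}
$\bY$ is PO, and $u_i(Y_i)=t_i$ for every agent $i$.
\end{lemma}

\begin{proof}
When $i$ was retired, the current vector $\bt'$ satisfied $\bt'\le\bt$, and $\bt'+\be_i$ was infeasible. So $\bt+\be_i$ is infeasible for every $i$. As $u_k(Y_k)\ge t_k$ for every $k$, both claims follow.
\end{proof}

\begin{lemma}\label{lem:envy}
$\bY$ is envy-free up to $b$.
\end{lemma}

\begin{proof}
Suppose that the condition fails for agents $i$ and $k$. Let $\bp=\bL_i(t_i+1)$ be the request on which $i$ was retired. For each $a\in S_i$, deleting at most $b_{ia}$ copies from $Y_k^a$ always leaves rank at least $p_a\ge1$ for $i$. Hence
\begin{equation}\label{eq:big}
r_{ia}(Y_k^a)\ge p_a\qquad\text{and}\qquad L_{ka}(t_k)=|Y_k^a|\ge p_a+b_{ia}\qquad\text{for all }a\in S_i.
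\end{equation}
Let $\bt'$ be the current vector when $i$ was retired, so that $t'_i=t_i$, and put $s=t'_k$. We will show that $\bp\prec\bL_k(s)$.

First, we bound the number of copies that $k$ already needed of a good that blocked $i$. Choose a good $j$ in which the requirements of $\bt'+\be_i$ are not realizable. Put
\[
\delta=p_j-L_{ij}(t_i)\qquad\text{and}\qquad x=L_{kj}(t_k).
\]
Since $\bt'$ is feasible, $\delta\ge1$, and so $j\in S_i$. Also $\delta\le\lceil d_{ij}\rceil\le b_{ij}$, and so $x\ge p_j+\delta$ by~\eqref{eq:big}.

By~\eqref{eq:big} and matroid augmentation, we can move $\delta$ copies from $Y_k^j$ to $Y_i^j$ while keeping the latter independent for $i$. Thus the vector with entry $p_j$ for $i$, entry $x-\delta$ for $k$, and entry $L_{\ell j}(t_\ell)$ for every other agent $\ell$ is realizable in $j$. As $\bt'\le\bt$, the choice of $j$ forces
\begin{equation}\label{eq:j}
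L_{kj}(s)>x-\delta\ge p_j .
\end{equation}
In particular, $t_k\ge s\ge1$. Since $x-\delta$ is an integer, \eqref{eq:j} gives $s\,d_{kj}>x-\delta$. Together with $t_kd_{kj}\le x$, this yields
\begin{equation}\label{eq:ratio}
\frac{s}{t_k}>\frac{x-\delta}{x}\ge\frac{p_j}{p_j+\delta}.
\end{equation}

Next, we transfer this bound to the other goods. Fix $a\in S_i$ and let $h=\min\{p_a-1,p_j\}$. We claim that
\begin{equation}\label{eq:hd}
h\,\delta\le b_{ia}\,p_j .
\end{equation}
We have $h\le p_j$. We also have $h\,d_{ij}\le d_{ia}p_j$, because $h<(t_i+1)d_{ia}$ and $(t_i+1)d_{ij}\le p_j$. There are three cases.
\begin{itemize}[leftmargin=*]
\item If $d_{ij}\le1$, then $\delta=1$, so $h\delta\le p_j$.
\item If $d_{ij}$ is an integer, then $\delta=d_{ij}$, so $h\delta\le d_{ia}p_j$.
\item Otherwise, $i$ is not regular, and $\delta\le d_{ij}+1$ gives $h\delta\le(d_{ia}+1)p_j$.
\end{itemize}
In each case, \eqref{eq:hd} follows from~\eqref{eq:b}. By~\eqref{eq:big}, $t_kd_{ka}>L_{ka}(t_k)-1\ge h+b_{ia}$. So~\eqref{eq:ratio} and~\eqref{eq:hd} give
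\[
s\,d_{ka}>(h+b_{ia})\,\frac{p_j}{p_j+\delta}\ge h,
\qquad\text{and hence}\qquad
L_{ka}(s)\ge h+1=\min\{p_a,p_j+1\}.
\]
The bound $L_{ka}(s)\ge\min\{p_a,p_j+1\}$ also holds for $a\notin S_i$, where $p_a=0$. By~\eqref{eq:j}, $L_{kj}(s)\ge p_j+1$. Observation~\ref{obs:trunc}, with threshold $p_j+1$, now shows that $\bp\prec\bL_k(s)$.

Finally, consider the moment when $k$ was raised from $s-1$ to $s$. Agent $i$ was still active, and its request was coordinatewise at most $\bp$. The algorithm chose $k$, so $\bL_k(s)\preceq\bp$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tasks}]
Existence follows from Lemmas~\ref{lem:complete}, \ref{lem:po} and~\ref{lem:envy}. It remains to compute $\bY$ efficiently.

For identical copies, $\by$ is realizable in $j$ if and only if $\sum_iy_i\le q_j$. In general, truncate the matroid of each agent $i$ to sets of size at most $y_i$, and test whether the union of these matroids has rank $\sum_iy_i$. The matroid partition algorithm does this, and finds the sets $Z_i$, in polynomial time~\cite[Chapter~42]{Sch}.

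The number of increases may be exponential, so we jump from one retirement to the next. Let $U=1+\max_{i,\,j\in S_i}\lfloor q_j/d_{ij}\rfloor$. Every entry of a feasible vector is below $U$. Order the pairs $(i,s)$ with $1\le s\le U$ by $\bL_i(s)$ under $\preceq$, then by $i$, and then by $s$. The pairs of each agent appear in increasing order of $s$. So the algorithm scans this list, skipping the pairs of retired agents.

For an unscanned pair $\pi$ of an active agent, define $\bt^\pi$ as follows. Each retired agent keeps its value, and each active agent gets the number of its pairs up to and including $\pi$. This vector is non-decreasing in $\pi$, and it is found by one binary search per agent. The next retirement occurs at the first $\pi=(i,s)$ for which $\bt^\pi$ is infeasible, and the current vector is then $\bt^\pi-\be_i$. We find this pair by a binary search over the pairs of each active agent. In total we use $\mathcal O(n^2\log(U+1))$ feasibility tests and $\mathcal O(n^3\log^2(U+1))$ comparisons of pairs.
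\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each Leontief utility $u_i$ takes finitely many values. Choose $M_i\ge\max_jd_{ij}$ such that distinct values differ by at least $1/M_i$. For rational demands, the product of the numerators of the positive demands of $i$ works. The task utility with demands $d_{ij}/M_i$ equals $\lfloor M_iu_i\rfloor$, so it ranks bundles exactly as $u_i$ does. All new demands are at most $1$, so~\eqref{eq:b} gives $b_{ij}=1$. Since EF1 and PO depend only on the rankings, Theorem~\ref{thm:tasks} gives the result.
\end{proof}

Two examples show the limits of these theorems. By the first, the deleted copy in Theorem~\ref{thm:main} cannot be chosen arbitrarily, i.e., EF1 cannot be strengthened to EFX. By the second, the bound in Theorem~\ref{thm:tasks} has to grow with the demands.

\begin{example}
Two agents have Leontief utilities with demands $(1,2)$, the copies are identical, and $\bq=(1,2)$. Every PO allocation gives everything to one agent. After one copy of the second good is deleted, the other agent still values that bundle at $1/2>0$.
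\end{example}

\begin{example}
One good has $3c+1$ identical copies, and two agents have task utilities with demands $1$ and $2c+1$. The PO allocations are $(3c+1,0)$ and $(c,2c+1)$. In both, $c+1$ copies must be deleted to end the envy, so neither is EF$c$.
\end{example}

\section{Maximin Shares and Generalized Leontief Preferences}\label{sec:mms}

The rule of Section~\ref{sec:main} promises no minimum share. In Example~\ref{ex:intro}, it gives every GPU to team $C$. Its analysis also relies on fixed proportions, through~\eqref{eq:ratio}. We now give a different argument that addresses both points. In this section the copies are identical.

A \emph{generalized Leontief utility} has the form $u_i(\bx)=\min_{j\in S_i}f_{ij}(x_j)$, where each $f_{ij}:\mathbb Z_{\ge0}\to\mathbb R$ is strictly increasing and $f_{ij}(0)=0$. It is \emph{tie-free} if $f_{ij}(s)\ne f_{ia}(s')$ for all distinct $j,a\in S_i$ and all $s\in[q_j]$, $s'\in[q_a]$. Leontief utilities are the case $f_{ij}(s)=s/d_{ij}$. For given $S_i$ and $\bq$, they are tie-free unless the positive demands lie on one of finitely many hyperplanes.

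The \emph{maximin share}~\cite{Budish} of $i$ is the largest $\mu$ such that the copies can be split into $n$ bundles, each worth at least $\mu$ to $i$. Here it equals $u_i(\lfloor\bq/n\rfloor)$. Indeed, $n$ bundles $\lfloor\bq/n\rfloor$ fit, and for each good $j$ every split has a bundle with at most $\lfloor q_j/n\rfloor$ copies of $j$.

\begin{theorem}\label{thm:mms}
Suppose that the copies are identical and the utilities are generalized Leontief. Let $\kappa=1$ if $m\le2$ or all utilities are tie-free, and let $\kappa=m$ otherwise. There is a complete allocation that is PO and EF$\kappa$ and gives every agent at least its maximin share. It can be found with $(q_{\max}+1)^{\mathcal O(m)}\cdot\mathrm{poly}(n)$ operations and comparisons of utility values, where $q_{\max}=\max_jq_j$.
\end{theorem}

We describe each agent by a path of bundles. Let $\bx_i^0=\mathbf 0$. Obtain $\bx_i^{t+1}$ from $\bx_i^t$ by adding one copy of every good $j\in S_i$ that attains the minimum in $u_i(\bx_i^t)$. Stop at the first index $T_i$ with $\bx_i^{T_i}\not\le\bq$. For $t<T_i$ and every bundle $\by$,
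\begin{equation}\label{eq:path}
u_i(\by)\ge u_i(\bx_i^t)\iff\by\ge\bx_i^t,
\qquad\qquad
u_i(\by)>u_i(\bx_i^t)\iff\by\ge\bx_i^{t+1}.
\end{equation}
This follows by induction. The first equivalence is trivial for $t=0$. It implies the second by the definition of $\bx_i^{t+1}$, and the second implies the first for $t+1$. Note that $\bx_i^1$ has one copy of each good in $S_i$. If $u_i$ is tie-free, every later step adds a single copy.

In this section, $\bt$ is \emph{feasible} if $\sum_i\bx_i^{t_i}\le\bq$. The next lemma gives each agent an almost exhausted good of which nobody holds more than that agent needs for its next step.

\begin{lemma}\label{lem:bottleneck}
There is a feasible $\bt$ such that, for every agent $i$,
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item $u_i(\bx_i^{t_i})\ge u_i(\lfloor\bq/n\rfloor)$, and
\item some good $j\in S_i$ satisfies $q_j-\sum_kx_{kj}^{t_k}\le\kappa-1$ and $\max_kx_{kj}^{t_k}\le x_{ij}^{t_i+1}$.
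\end{enumerate}
\end{lemma}

\begin{proof}
We put a cap on each good, let the agents move continuously along their paths up to the caps, and round a fixed point.

\medskip\noindent\textbf{Step 1: The first bundles.}
Choose an inclusion-maximal $A\subseteq N$ with $\sum_{i\in A}\bx_i^1\le\bq$. We will construct a feasible $\bt$ with $t_i\ge1$ for $i\in A$ and $t_i=0$ otherwise.

Let $i\notin A$. By maximality, some $j\in S_i$ is demanded by exactly $q_j$ agents of $A$. Each of them will hold exactly one copy of $j$, and no copy will remain, so (B2) holds for $i$. Also $q_j\le n-1$, so the maximin share of $i$ is $0$, and (B1) holds. It remains to treat the agents of $A$.

\medskip\noindent\textbf{Step 2: Choosing the caps.}
For $i\in A$ and $z\in[0,T_i]$, let $\by_i(z)$ be the piecewise linear interpolation of $\bx_i^0,\dots,\bx_i^{T_i}$. Its coordinates are constant on some intervals, so capping them directly would not give a continuous map. We cap strictly increasing substitutes instead.

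Fix $j\in S_i$. For $0\le s\le x_{ij}^{T_i}$, let $\tau_s$ be the last index $t$ with $x_{ij}^t=s$. These indices increase strictly from $0$ to $T_i$. Let $\lambda_{ij}:[0,T_i]\to[0,q_j+1]$ be linear between them, with $\lambda_{ij}(\tau_s)=s$. Then $\lambda_{ij}$ is continuous and strictly increasing, and
\begin{equation}\label{eq:lambda}
\lceil\lambda_{ij}(z)\rceil=x_{ij}^{\lceil z\rceil}\qquad\text{for all }z\in[0,T_i].
\end{equation}
For caps $\bc$ in the box $\mathcal B=\prod_j[\lfloor q_j/n\rfloor,\,q_j+1]$, define
\begin{gather*}
\zeta_i=\max\{z\in[0,T_i]:\lambda_{ij}(z)\le c_j\text{ for all }j\in S_i\},\\
z_i=\max\{1,\zeta_i\},\qquad D_j=\sum_{i\in A}y_{ij}(z_i).
\end{gather*}
These are continuous in $\bc$, because $\zeta_i=\min_{j\in S_i}\lambda_{ij}^{-1}(\min\{c_j,\lambda_{ij}(T_i)\})$. By Brouwer's theorem, the map that sends $\bc$ to the point of $\mathcal B$ nearest to $(c_j+q_j-D_j)_{j\in[m]}$ has a fixed point. Fix such a $\bc$. Then $D_j>q_j$ implies $c_j=\lfloor q_j/n\rfloor$, and $D_j<q_j$ implies $c_j=q_j+1$.

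Put $s_j=\max\{1,\lceil c_j\rceil\}$. By~\eqref{eq:lambda},
\begin{equation}\label{eq:cap}
y_{kj}(z_k)\le x_{kj}^{\lceil z_k\rceil}\le s_j\qquad\text{for all }k\in A,\ j\in[m].
\end{equation}
We claim that $D_j\le q_j$ for every $j$. Otherwise, $c_j=\lfloor q_j/n\rfloor$. If this value is positive, then~\eqref{eq:cap} gives $D_j\le ns_j\le q_j$. If it is zero, then every agent of $A$ that demands $j$ has $z_i=1$, and $D_j\le q_j$ by the choice of $A$. This proves the claim.

Let $E=\{j:D_j=q_j\}$, and fix $i\in A$. Since $\by_i(z_i)\le\bq$, we have $\zeta_i\le z_i<T_i$. So some $j\in S_i$ satisfies $c_j=\lambda_{ij}(\zeta_i)<q_j+1$, and this good lies in $E$. Moreover,
\begin{equation}\label{eq:top}
x_{ij}^{\lceil z_i\rceil}=s_j .
\end{equation}
If $\zeta_i>0$, this follows from~\eqref{eq:lambda} and $\lceil z_i\rceil=\lceil\zeta_i\rceil$. If $\zeta_i=0$, both sides equal $1$.

\medskip\noindent\textbf{Step 3: Rounding.}
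Let $F=\{i\in A:z_i\notin\mathbb Z\}$. Consider the polytope of all $\varphi\in[0,1]^F$ with
\[
\sum_{i\in F}\varphi_i\bigl(x_{ij}^{\lceil z_i\rceil}-x_{ij}^{\lfloor z_i\rfloor}\bigr)\le q_j-\sum_{i\in A}x_{ij}^{\lfloor z_i\rfloor}
\qquad\text{for all $j$, with equality for }j\in E.
\]
It contains the vector of fractional parts of the $z_i$, so it has a vertex $\varphi$. Set $t_i=\lfloor z_i\rfloor+\lfloor\varphi_i\rfloor$ for $i\in F$, and $t_i=z_i$ for $i\in A\setminus F$. Then $\bt$ is feasible, and $t_i\ge1$ on $A$.

There are only $m$ constraints besides $0\le\varphi_i\le1$, so $\varphi$ has at most $m$ fractional coordinates. The number of unused copies of a good in $E$ is therefore a sum of at most $m$ numbers below $1$. Being an integer, it is at most $m-1$. If $m\le2$, the constraint matrix is a $0/1$ matrix with at most two rows. If the utilities are tie-free, each of its columns has a single $1$, because $\lfloor z_i\rfloor\ge1$. In both cases it is totally unimodular, so $\varphi$ is integral and the goods of $E$ are exhausted. Thus each good of $E$ always has at most $\kappa-1$ unused copies.

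For all $k\in A$ we have $t_k\le\lceil z_k\rceil\le t_k+1$. For $i\in A$ and the good $j\in E$ of~\eqref{eq:top}, inequality~\eqref{eq:cap} now gives $\max_kx_{kj}^{t_k}\le s_j\le x_{ij}^{t_i+1}$. This proves (B2).

For (B1), let $t$ be the last index with $\bx_i^t\le\lfloor\bq/n\rfloor$. By~\eqref{eq:path}, $u_i(\bx_i^t)=u_i(\lfloor\bq/n\rfloor)$. By~\eqref{eq:lambda}, $\lambda_{ij}(t)\le x_{ij}^t\le c_j$ for every $j\in S_i$. Hence $t_i\ge\lfloor z_i\rfloor\ge t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mms}]
Take any feasible $\bt$ satisfying (B1) and (B2), and increase its entries until we reach a maximal feasible vector $\bt^\star$. Give $\bx_i^{t_i^\star}$ to each agent $i$. By~\eqref{eq:path}, a Pareto improvement would make some $\bt^\star+\be_i$ feasible, so this partial allocation is PO. By (B1), every agent gets its maximin share.

Fix agents $i,k$, and let $j$ be the good that (B2) provides for $i$. Passing from $\bt$ to $\bt^\star$ hands out at most $\kappa-1$ copies of $j$, so $k$ holds at most $x_{ij}^{t_i+1}+\kappa-1$ of them. Delete $\kappa$ of these, or all of them if there are fewer. Since $x_{ij}^{t_i+1}\ge1$, fewer than $x_{ij}^{t_i+1}$ copies remain. By~\eqref{eq:path}, the remaining bundle is worth at most $u_i(\bx_i^{t_i})$ to $i$. So the partial allocation is EF$\kappa$, and Lemma~\ref{lem:complete} completes it.

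To find $\bt$, guess for each good $j$ its number $\rho_j$ of unused copies and its largest holding $h_j$. Call $t_i$ admissible if (B1) holds, $x_{ij}^{t_i}\le h_j$ for all $j$, and some $j\in S_i$ has $\rho_j\le\kappa-1$ and $h_j\le x_{ij}^{t_i+1}$. A dynamic program over the agents, whose state is the vector of copies used so far, decides whether admissible values can use exactly $q_j-\rho_j$ copies of every good $j$. Every solution satisfies (B1) and (B2), and some guess succeeds by Lemma~\ref{lem:bottleneck}. The number of guesses, the number of states and the length of each path are all $(q_{\max}+1)^{\mathcal O(m)}$.
\end{proof}

\section{Copies of Different Sizes}\label{sec:sizes}

Memory blocks and disks often differ in capacity. Suppose that each copy $g$ has a size $w(g)>0$ that is the same for all agents, and write $w(X)$ for the total size of a set $X$. Let $v_{ij}(X^j)$ be the largest total size of a subset of $X^j$ that is independent for $i$. This weighted rank function is monotone and submodular~\cite{Sch}. The Leontief utility becomes $u_i(X)=\min_{j\in S_i}v_{ij}(X^j)/d_{ij}$.

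An agent's utility no longer determines how many copies it needs, so the order $\preceq$ is not available. We compare agents by the \emph{product} of the amounts that they use.

\begin{theorem}\label{thm:sizes}
For Leontief utilities with common sizes and arbitrary matroids, there is a complete PO allocation that is envy-free up to $b$ with $b_{ij}=|S_i|$. In particular, it is EF$m$.
\end{theorem}

\begin{proof}
The \emph{level} of agent $i$ at utility $\theta$ is the pair $\bigl(|S_i|,\ \prod_{a\in S_i}\theta d_{ia}\bigr)$, and pairs are ordered lexicographically. Choose a partial allocation $\bY$ whose list of levels, sorted in non-decreasing order, is lexicographically largest. Subject to this, let it use as few copies as possible. Levels increase strictly with utility, so $\bY$ is PO. Deleting any copy lowers the utility of its owner. In particular, each $Y_k^a$ is independent for $k$, and it is empty if $a\notin S_k$.

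By Lemma~\ref{lem:complete}, it suffices to show that $\bY$ is envy-free up to $b$. Suppose that the condition fails for $i$ and $k$. Put $\sigma=|S_i|$ and $P_a=u_i(Y_i)\,d_{ia}$. For $a\in S_i$, the set $Y_k^a$ has more than $\sigma$ copies, so $S_i\subseteq S_k$. Let $R_a$ consist of its $\sigma$ largest copies. Then $v_{ia}(Y_k^a\setminus R_a)>P_a$.

For each $a\in S_i$, choose $g_a\in Y_k^a\setminus R_a$ with $v_{ia}(Y_i^a\cup\{g_a\})>P_a$. If $v_{ia}(Y_i^a)>P_a$, any copy will do. Otherwise $v_{ia}(Y_i^a)=P_a$, and submodularity provides such a copy. Writing $W_a=w(Y_k^a)$, we have
\begin{equation}\label{eq:W}
W_a=w(Y_k^a\setminus R_a)+w(R_a)>P_a+\sigma\,w(g_a).
\end{equation}
Move all the copies $g_a$ from $k$ to $i$. The level of $i$ increases. We claim that the new level of $k$ exceeds the old level of $i$. Then the sorted list of levels improves, which is a contradiction.

The claim is clear if $|S_k|>\sigma$, so assume $S_k=S_i$. Let $\theta$ and $\theta'$ be the old and new utilities of $k$, and put $Q_a=\theta'd_{ka}$. Some $j\in S_i$ has $Q_j=W_j-w(g_j)$, which is positive by~\eqref{eq:W}. With $\varepsilon=w(g_j)/Q_j$, inequality~\eqref{eq:W} gives
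\[
0\le P_j<\bigl(1-(\sigma-1)\varepsilon\bigr)Q_j .
\]
Also $\theta\le W_j/d_{kj}=(1+\varepsilon)\theta'$. For $a\in S_i\setminus\{j\}$, deleting $g_a$ alone lowers the utility of $k$, so
\[
0\le P_a<W_a-w(g_a)<\theta d_{ka}\le(1+\varepsilon)Q_a .
\]
Multiplying these bounds and using $1+x\le e^x$, we obtain
\[
\prod_{a\in S_i}P_a<\bigl(1-(\sigma-1)\varepsilon\bigr)(1+\varepsilon)^{\sigma-1}\prod_{a\in S_i}Q_a\le\prod_{a\in S_i}Q_a .
\]
This proves the claim.
\end{proof}

\section{Outlook}

Leontief utilities, like additive ones, always admit an allocation that is EF1 and PO, even when each good is counted through agent-specific matroids. Two questions remain. The first is whether Theorem~\ref{thm:mms} holds with $\kappa=1$ for three or more goods when there are ties. We do not know this even for Leontief utilities. The second is whether EF1 and PO are compatible when an agent's utility is the minimum, over the goods, of its own additive valuations of the copies. A positive answer would contain both the additive theorem of~\cite{CKM} and the existence statement of Theorem~\ref{thm:main} for identical copies.

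\end{document}
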